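\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\acc}{acc}

\begin{document}

\title{\bf Maximizing the Tightness Criterion in Arbitrary Networks up to an Eigenvalue of the Community}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community extraction looks for a small set of nodes that keeps a large share of its connections inside. The tightness criterion $\psi$ of Chen, Xi and Lin expresses this goal without fixing the number of communities. Its theory, however, concerns an exact maximizer under a block model, and maximizing it is closely related to small-set expansion, which is conjectured to be intractable. We give an algorithm with running time $n^{O(r/\epsilon^4)}$ that, on any network with $n$ nodes, returns a set whose criterion is at least $\psi(S)-\lambda_{r+1}(S)-\epsilon$ for every set $S$. Here $\lambda_{r+1}(S)$ is the positive part of the $(r+1)$th largest eigenvalue of the normalized adjacency matrix of $S$ alone. More precisely, if $S$ has tightness $\tau$ and $\lambda_{r+1}(S)\le\lambda<\tau$, the algorithm finds a set no larger than $S$ with tightness at least $\kappa-\epsilon$, where $\kappa=(\tau-\lambda)/(1-\lambda)$. Nothing is assumed about the size of $S$ or the rest of the network.

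The same number $\kappa$ is the minimax accuracy of recovering $S$ itself. Given the parameters, the volume of $S$ and $O(r/\epsilon^4)$ random members, a polynomial-time rule outputs a set of at most that expected volume which contains an expected fraction $\kappa-\epsilon$ of the volume of $S$. In the worst case no rule with a fixed number of seeds exceeds $\kappa$. Finally, when $1/\tau$ is a prime power and $\lambda$ is slightly larger than $\tau$, there are networks in which no list of polynomial length recovers all such communities even weakly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large networks often consist of small tight groups embedded in a background that has no clear partition \citep{leskovec}. Community extraction \citep{zhao11} is designed for this situation. It searches for one community at a time, so it needs neither the number of communities nor a label for every node. \citet{chen} proposed to extract the set that maximizes its tightness, the share of its connections that stay inside, minus a penalty on its size. They showed that this criterion is an $L_0$-penalized graph Laplacian evaluated at a membership vector.

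One line of theory for such criteria assumes a probabilistic model, usually the stochastic block model or its degree corrected version (DCSBM) \citep{karrer}. Consistency of global maximizers was studied by \citet{bickel}, \citet{zhao12} and \citet{chen}. The last paper allows a growing number of communities and a small block of outliers, but does not analyze the iteration that it uses in practice. Convex methods tolerate arbitrary outliers, provided that there are few of them relative to the community sizes \citep{cai,qian}.

A second line assumes that the whole network has a simple spectrum. Finding a small tight set in an arbitrary graph is the small-set expansion problem, which is conjectured to be NP-hard \citep{rs}. It becomes tractable when the normalized adjacency matrix of the \emph{network} has few large eigenvalues \citep{abs,brs,gs}. In particular, \citet{gs} approximate the smallest conductance at a given volume, with a small violation of that volume, within a factor of about $1/(1-\lambda)$. Their running time is $n^{O(r)}$ when at most $r$ eigenvalues exceed $\lambda$. \citet{ghoshal} allow a small fraction of outliers in related constraint satisfaction problems. Every tight community contributes a large eigenvalue, however, so $r$ is large in the networks for which extraction was invented.

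A third line puts the assumption on the community. If a set induces an expander, and its conductance is smaller than its spectral gap by a sufficiently large constant factor, then \citet{mmv} find a set of comparable size and conductance. Local algorithms recover such a set from a seed under a condition with an additional logarithmic factor \citep{alm}. Sublinear-time methods for expanding clusters of small conductance under arbitrary noise appear in \citet{taming}. These results need the community to be a single expander that keeps most of its edges. A community may instead have internal structure, and when communities overlap it typically sends most of its edges elsewhere. \citet{agss} treat overlapping communities under assumptions that make them dense or rich in common neighbors.

In this paper we show that few large eigenvalues \emph{inside the community} are enough, at every level of tightness. Up to an additive error $\epsilon$, we obtain the approximation factor of \citet{gs} with the spectrum of the unknown set in place of the spectrum of the network. This gives an oracle inequality for the tightness criterion that holds on every network. We then prove that the same bound is the exact minimax accuracy of recovering the set from seeds. It is positive precisely when the tightness exceeds the eigenvalue. For tightness $1/q$, with $q$ a prime power, we show that this threshold is also sharp for lists of polynomial length. As far as we know, these results are new even for $r=1$.

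Several ideas are borrowed. Rounding a semidefinite hierarchy by conditioning is due to \citet{brs} and \citet{gs}. Imposing a property of the unknown inliers as a constraint, and then conditioning on inliers, comes from list-decodable estimation \citep{kkk,ry}. Expansion constraints on fractional subgraphs were used by \citet{ogr}. Our last lower bound adapts the low-rank matrix construction of \citet{golowich}. The main new step is Lemma \ref{lem:key}, which shows that the spectral constraint on the unknown set controls the loss of independent rounding on all edges of the network.

Section \ref{sec:meth} describes the method and Section \ref{sec:theory} states the results. Section \ref{sec:examples} specializes them to block models and dense communities, and Section \ref{sec:discussion} lists their limitations. The proofs are in the Appendix.

\section{Method and Algorithm}
\label{sec:meth}

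A network $G=(V,E)$ is a simple undirected graph with $n\ge2$ nodes, adjacency matrix $A$ and degrees $d_i$. For $S\subset V$ let $W(S)=\sum_{i,j\in S}A_{ij}$, and let $V(S)=\sum_{i\in S}d_i$ be the volume. The tightness is $\tau(S)=W(S)/V(S)$, taken to be $0$ if $V(S)=0$. Thus $1-\tau(S)$ is the conductance. Sums over $i,j$ run over ordered pairs, and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$.

\subsection{The tightness criterion and the spectrum of a community}

For $\eta\ge0$, the criterion of \citet{chen} is
\[
\psi(S)=\tau(S)-\eta|S|.
\]
A \emph{backbone} of $S$ is a symmetric matrix $H$ that vanishes outside $S\times S$ and satisfies $0\le H_{ij}\le A_{ij}$. Put $D_H=\diag(H\one)$ and $Q_H=D_H^{-1/2}HD_H^{-1/2}$, with the convention $0^{-1/2}=0$. The eigenvalues of $Q_H$ are at most $1$.

\begin{definition}
\label{def:comm}
Let $\tau,\lambda\in[0,1]$ and let $r\ge1$ be an integer. A set $S$ of positive volume is a $(\tau,\lambda,r)$-community if it has a backbone $H$ such that $\sum_{i,j}H_{ij}\ge\tau V(S)$ and at most $r$ eigenvalues of $Q_H$ exceed $\lambda$.
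\end{definition}

The main case is the backbone formed by all edges inside $S$. For this backbone, let $\lambda_{r+1}(S)$ be the least $\lambda\ge0$ that is exceeded by at most $r$ eigenvalues. Every set of positive volume is then a $(\tau(S),\lambda_{r+1}(S),r)$-community. Other backbones allow poorly connected parts of $S$ to be ignored. The rest of the network enters the definition only through the number $V(S)$. Define
\[
\kappa(\tau,\lambda)=\frac{\tau-\lambda}{1-\lambda}\quad\text{if }\tau>\lambda,\qquad \kappa(\tau,\lambda)=0\quad\text{otherwise}.
\]
We have $\tau-\lambda\le\kappa(\tau,\lambda)\le\tau$.

\subsection{Algorithm}

Fix integers $r,s\ge1$. We use a semidefinite program with parameters $k,v,\tau,\lambda$, where $k$ bounds the size and $v>0$ is the volume. It has a variable $z_I$ for each $I\subset V$ with $|I|\le s+1$, which stands for the indicator of $I\subset S$, and $z_\emptyset=1$. For $|I|\le s-1$ it also has symmetric $n\times n$ matrices $H^I,Z^I,R^I$. Write $\mathbf z^I=(z_{I\cup\{j\}})_{j}$ and $M^I=(z_{I\cup\{i,j\}})_{i,j}$. Each constraint below is imposed for every $I$ for which its terms are defined.
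\begin{enumerate}[(C1)]
\item $0\le z_{I\cup\{j\}}\le z_I$ for all $j$, and $\begin{pmatrix}z_I&(\mathbf z^I)^T\\ \mathbf z^I&M^I\end{pmatrix}\succeq0$.
\item $\sum_jd_jz_{I\cup\{j\}}=vz_I$ and $\sum_jz_{I\cup\{j\}}\le kz_I$.
\item $0\le H^I_{ij}\le A_{ij}M^I_{ij}$ for all $i,j$, and $\sum_{i,j}H^I_{ij}\ge\tau vz_I$.
\item $H^I-\lambda\diag(H^I\one)\preceq(1-\lambda)Z^I$ and $\sum_{i,j}R^I_{ij}\le rz_I$, and for all $i,j$,
\[
\begin{pmatrix}d_id_jM^I_{ij}&Z^I_{ij}\\ Z^I_{ij}&R^I_{ij}\end{pmatrix}\succeq0.
\]
\end{enumerate}
Call this program $\mathcal P(k,v,\tau,\lambda)$. Its feasible set is compact and convex, and its size is $n^{O(s)}$. Constraint (C4) is a convex substitute for the bound on the number of large eigenvalues.

\begin{proposition}
\label{prop:feas}
If $S$ is a $(\tau,\lambda,r)$-community with $|S|\le k$ and $V(S)=v$, then $\mathcal P(k,v,\tau,\lambda)$ has a feasible point with $z_I=\one\{I\subset S\}$.
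\end{proposition}

When $z_I>0$, the vector $\mu^I=\mathbf z^I/z_I$ lies in $[0,1]^V$. Its entries play the role of membership probabilities given that $I$ belongs to the community. We round $\mu^I$ essentially by including nodes independently. Lemma \ref{lem:round} gives the deterministic version, denoted by $\mathrm{Round}(\mu^I,k)$.

\begin{algorithm}[H]
\caption{Spectrally Constrained Extraction}
\label{alg:1}
\begin{algorithmic}
\REQUIRE $A$, $\eta$, $r$ and $\epsilon$
\STATE Set $\delta=\epsilon/10$, $s=\lceil r/\delta^4\rceil$ and $\mathcal G=\{1-(1-\delta)^j:0\le j\le\lceil3\delta^{-1}\log n\rceil\}$.
\STATE Let $\mathcal T$ consist of the connected components and all nonempty sets of size at most $4/\delta^3$.
\FOR{all integers $4/\delta^3<k\le n$ and $1\le v\le n^2$, and all $\tau,\lambda\in\mathcal G$ with $\lambda>0$}
\STATE If $\mathcal P(k,v,\tau,\lambda)$ is feasible, find a feasible point and add $\mathrm{Round}(\mu^I,k)$ to $\mathcal T$ for every $I$ with $|I|\le s-1$ and $z_I>0$.
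\ENDFOR
\RETURN the list $\mathcal T$ and a set $\hat S\in\mathcal T$ that maximizes $\psi$.
\end{algorithmic}
\end{algorithm}

\subsection{The tuning parameters and extraction from seeds}

The list $\mathcal T$ does not depend on $\eta$, so one run serves all values of the penalty. The parameters $r$ and $\epsilon$ only trade running time against accuracy.

A network may have many tight sets, and a maximizer of $\psi$ need not be the one of interest. To single out a community $S$ of known volume $v$, suppose that we observe seeds $\mathbf i=(i_1,\dots,i_s)$ drawn independently from $S$ with probabilities $d_i/v$. A \emph{rule} outputs a random set $T$ whose expected volume, given the seeds, is at most $v$. We describe it by its inclusion probabilities $P_{\mathbf i}\in[0,1]^V$, which satisfy $\sum_jd_jP_{\mathbf i}(j)\le v$. Its \emph{accuracy} on $S$ is $\E V(S\cap T)/v$. This equals
\begin{equation}
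\label{eq:acc}
\acc(P,z)=v^{-s-1}\sum_{\mathbf i,j}d_{i_1}\cdots d_{i_s}d_j\,P_{\mathbf i}(j)\,z_{\{i_1,\dots,i_s,j\}}
\end{equation}
at $z_I=\one\{I\subset S\}$. We use the rule that maximizes the minimum of (\ref{eq:acc}) over the feasible set of the semidefinite program.

\section{Theoretical Properties}
\label{sec:theory}

Real parameters that are inputs to an algorithm are taken to be fixed rational numbers. Our main result makes no assumption on the network.

\begin{theorem}
\label{thm:opt}
Let $r\ge1$, $0<\epsilon<1$ and $\eta\ge0$. On every network, Algorithm \ref{alg:1} runs in time $n^{O(r/\epsilon^4)}$. For all $\tau,\lambda\in[0,1]$ and every $(\tau,\lambda,r)$-community $S$, its list contains a nonempty set $T$ with
\begin{equation}
\label{eq:main}
|T|\le|S|\qquad\text{and}\qquad\tau(T)\ge\kappa(\tau,\lambda)-\epsilon.
\end{equation}
Consequently,
\begin{equation}
\label{eq:oracle}
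\psi(\hat S)\ge\max_{\emptyset\ne S\subset V}\big\{\psi(S)-\lambda_{r+1}(S)\big\}-\epsilon.
\end{equation}
\end{theorem}

In terms of the conductance $\phi=1-\tau$, inequality (\ref{eq:main}) gives
\[
\phi(T)\le\frac{\phi(S)}{1-\lambda_{r+1}(S)}+\epsilon
\]
whenever $\lambda_{r+1}(S)<1$. The size constraint is met exactly, and there is no factor that depends on $n/|S|$. The bound is informative even for a set that loses $99\%$ of its connections, provided that $\lambda_{r+1}(S)<0.01$ and $\epsilon$ is small enough.

One should not expect to replace $\kappa(\tau,\lambda)$ in (\ref{eq:main}) by $\tau-c\lambda$ with a constant $c<1$. Since $\lambda_{r+1}(S)\le1$ always holds, such an algorithm would find a small set of constant tightness whenever one of tightness close to $1$ exists. This is the search version of the small-set expansion problem.

The next theorem shows that $\kappa$ is also the exact statistical limit for recovering the community.

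\begin{theorem}
\label{thm:seed}
Let $\tau,\lambda,\epsilon\in(0,1)$ and $r\ge1$, and put $\kappa=\kappa(\tau,\lambda)$.
\begin{enumerate}[(1)]
\item Let $s\ge r(3/\epsilon)^4$. Given any network, the parameters and a volume $v$, one can compute in time $n^{O(s)}$ a rule with $s$ seeds that has accuracy at least $\kappa-\epsilon$ on every $(\tau,\lambda,r)$-community of volume $v$.
\item For every $s$ there are a regular network and a volume $v$ such that every rule with $s$ seeds, efficient or not, has accuracy at most $\kappa+\epsilon$ on some $(\tau,\lambda,1)$-community of volume $v$.
\end{enumerate}
\end{theorem}

Thus, as the number of seeds grows, the minimax error over all networks tends to the conductance divided by the internal spectral gap, $(1-\tau)/(1-\lambda)$, or to $1$ if this ratio is larger. Computation costs nothing in this limit. The number of seeds cannot be of smaller order than $r$. Indeed, a union of $r$ out of very many disjoint equal cliques is a $(1,0,r)$-community, and the seeds say nothing about the cliques that they miss.

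Without seeds, one can ask for a list that overlaps every community substantially.

\begin{theorem}
\label{thm:list}
\begin{enumerate}[(1)]
\item Fix $0<\lambda<\tau<1$ and $r\ge1$, and put $\kappa=\kappa(\tau,\lambda)$. On any network one can compute in polynomial time a list that contains, for every $(\tau,\lambda,r)$-community $S$, a set $U$ with $V(U)\le4V(S)/\kappa$ and $V(U\cap S)\ge\kappa V(S)/4$.
\item Let $q$ be a prime power and $0<\epsilon<1/2$. There are $c_0>0$ and regular networks with arbitrarily large $n$ that have the following property. Any list that contains, for every $(1/q,1/q+\epsilon,1)$-community $S$, a set $U$ with $V(U)\le V(S)/\epsilon$ and $V(U\cap S)\ge\epsilon V(S)$ has at least $n^{c_0\log n}$ members.
\end{enumerate}
\end{theorem}

At $\tau=1/q$, therefore, $\lambda=\tau$ is the exact threshold for weak list recovery in polynomial time. No complexity assumption is needed.

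\section{Examples}
\label{sec:examples}

\subsection{DCSBM with arbitrary outliers}

Let $S$ be one block of a DCSBM. Given the degree parameters, its internal edges are independent with probabilities $\theta_i\theta_jp$. Let $a$ be the smallest expected internal degree, and suppose that $a/\log|S|\to\infty$. The expected adjacency matrix of $S$ is a rank one matrix minus a nonnegative diagonal matrix, so its normalized version has only one positive eigenvalue. By \citet[Theorem 2]{chung}, the eigenvalues of the observed normalized matrix differ from those of the expected one by $O_p(\sqrt{\log|S|/a})$. Theorem \ref{thm:opt} with $r=1$ gives
\[
\psi(\hat S)\ge\psi(S)-\epsilon-O_p\big(\sqrt{\log|S|/a}\big).
\]
This remains true if an adversary inspects the block and then adds any number of nodes and chooses all edges with an endpoint outside $S$.

Backbones extend the result to bounded degrees. Suppose that the block is an Erd\H{o}s--R\'enyi graph whose mean degree $a$ is a large constant. With probability tending to one, it has a subgraph that carries all but a fraction $e^{-\Omega(a)}$ of its edges and has second eigenvalue $O(a^{-1/2})$ \citep{coja}. With this backbone the loss is $\epsilon+O(a^{-1/2})$.

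\subsection{Dense communities}

Suppose that every member of $S$ has at least $c|S|$ neighbors in $S$. For the full backbone, $\tr Q_H^2\le1/c$, and hence $\lambda_{r+1}(S)\le(cr)^{-1/2}$. For fixed $c$ and $\epsilon$, Algorithm \ref{alg:1} with $r=\lceil1/(c\epsilon^2)\rceil$ therefore comes within $2\epsilon$ of the best criterion value among all such sets, in polynomial time. These sets may have any size and any internal structure.

\section{Conclusion and Discussion}
\label{sec:discussion}

The tightness criterion can be maximized in any network up to an eigenvalue of the competing set, and the same eigenvalue determines how well that set can be recovered. The results have limitations. The error $\epsilon$ is additive, so Theorem \ref{thm:opt} does not imply the multiplicative guarantees of \citet{gs} and \citet{mmv} when the conductance tends to zero. The semidefinite program is too large for practical use, and we report no experiments. Theorem \ref{thm:list}(2) covers only tightness $1/q$. Finally, our lower bounds concern recovery of given communities. We do not know whether some small tight set can be found efficiently when $\tau\le\lambda<1$.

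\section{Appendix}
\label{sec:proof}

We first verify feasibility and establish four lemmas, and then prove the theorems.

\begin{proof}[Proof of Proposition \ref{prop:feas}]
Let $H$ be the backbone, and let $\Pi$ be the orthogonal projection onto the eigenvectors of $Q_H$ with eigenvalue above $\lambda$. Then $\sum_{i,j}\Pi_{ij}^2\le r$ and $Q_H-\lambda\,\mathrm{Id}\preceq(1-\lambda)\Pi$. Multiplying by $D_H^{1/2}$ on both sides gives $H-\lambda D_H\preceq(1-\lambda)Z$, where $Z=D_H^{1/2}\Pi D_H^{1/2}$. Also $Z_{ij}^2\le d_id_j\one\{i,j\in S\}\Pi_{ij}^2$. Hence $H^I=z_IH$, $Z^I=z_IZ$ and $R^I_{ij}=z_I\Pi_{ij}^2$ satisfy (C3) and (C4). Constraints (C1) and (C2) are immediate.
\end{proof}

In the next two lemmas we fix a feasible point of $\mathcal P(k,v,\tau,\lambda)$ with $0<\lambda<1$. For $|I|\le s-1$ with $z_I>0$, write $\mu=\mu^I$, $m=M^I/z_I$ and $C=m-\mu\mu^T$, and define
\[
\Delta(I)=\frac1{v^2}\sum_{i:\mu_i>0}\sum_jd_id_j\frac{C_{ij}^2}{\mu_i}.
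\]

\begin{lemma}
\label{lem:key}
For every such $I$,
\[
\frac{\mu^TA\mu}{v}\ge\frac{\tau-\lambda}{1-\lambda}-\frac{\sqrt{r\Delta(I)}}{\lambda}.
\]
\end{lemma}

\begin{proof}
Let $H,Z,R$ denote $H^I,Z^I,R^I$ divided by $z_I$. By (C1) we have $C\succeq0$, $m_{ii}=\mu_i$ and $0\le m_{ij}\le\min(\mu_i,\mu_j)$. If $\mu_i=0$, then row $i$ of $m$, $C$ and $H$ vanishes, so we restrict all indices to $\{i:\mu_i>0\}$. Define
\[
\beta_i=1-\lambda+\frac{\lambda}{\mu_i},\qquad
e_{ij}=\mu_i\mu_j\frac{\beta_i+\beta_j}{2}=(1-\lambda)\mu_i\mu_j+\lambda\frac{\mu_i+\mu_j}{2},\qquad
X_{ij}=\frac{C_{ij}}{e_{ij}}.
\]
The matrix with entries $1/(\beta_i+\beta_j)=\int_0^\infty \exp(-t\beta_i)\exp(-t\beta_j)\,dt$ is positive semidefinite. By the Schur product theorem, $X\succeq0$. So (C4) gives
\begin{equation}
\label{eq:test}
\sum_{i,j}H_{ij}\Big(X_{ij}-\frac\lambda2(X_{ii}+X_{jj})\Big)=\langle H-\lambda\diag(H\one),X\rangle\le(1-\lambda)\langle Z,X\rangle.
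\end{equation}

We bound the left side from below. Since $C_{ii}=\mu_i(1-\mu_i)$, we have $\lambda X_{ii}=1-1/\beta_i$. By convexity of $1/\beta$,
\[
\frac\lambda2(X_{ii}+X_{jj})\le1-\frac{2}{\beta_i+\beta_j}=1-\frac{\mu_i\mu_j}{e_{ij}}.
\]
Therefore $X_{ij}-\frac\lambda2(X_{ii}+X_{jj})\ge m_{ij}/e_{ij}-1$. If $A_{ij}=0$, then $H_{ij}=0$. If $A_{ij}=1$, then $0\le H_{ij}\le m_{ij}$, and so
\[
H_{ij}\Big(\frac{m_{ij}}{e_{ij}}-1\Big)\ge\frac{H_{ij}^2}{e_{ij}}-H_{ij}\ge H_{ij}-e_{ij}.
\]
By (C3), and because $\sum_id_i\mu_i=v$, the left side of (\ref{eq:test}) is at least
\begin{equation}
\label{eq:lower}
\sum_{i,j}H_{ij}-\sum_{i,j}A_{ij}e_{ij}\ge\tau v-(1-\lambda)\mu^TA\mu-\lambda v.
\end{equation}

For the right side, (C4) gives $|Z_{ij}|\le\sqrt{d_id_jm_{ij}R_{ij}}$ and $\sum_{i,j}R_{ij}\le r$. From $e_{ij}\ge\lambda\sqrt{\mu_i\mu_j}$ and $m_{ij}\le\mu_j$ we get $m_{ij}X_{ij}^2\le C_{ij}^2/(\lambda^2\mu_i)$. The Cauchy--Schwarz inequality yields
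\begin{equation}
\label{eq:upper}
\langle Z,X\rangle\le\Big(r\sum_{i,j}d_id_jm_{ij}X_{ij}^2\Big)^{1/2}\le\frac{v\sqrt{r\Delta(I)}}{\lambda}.
\end{equation}
Combine (\ref{eq:test}), (\ref{eq:lower}) and (\ref{eq:upper}), and divide by $(1-\lambda)v$.
\end{proof}

Define random sets by $I_0=\emptyset$ and $I_t=I_{t-1}\cup\{i_t\}$ for $1\le t\le s$, where $i_t=i$ with conditional probability $d_i\mu_i^{I_{t-1}}/v$. These probabilities sum to one by (C2), and $z_{I_t}>0$ at every step. The sequence $(i_1,\dots,i_s)$ has probability
\begin{equation}
\label{eq:path}
v^{-s}d_{i_1}\cdots d_{i_s}z_{\{i_1,\dots,i_s\}}.
\end{equation}
Put $\Phi(I)=\sum_jd_j(\mu_j^I)^2/v$, which lies in $[0,1]$.

\begin{lemma}
\label{lem:cond}
Let $\kappa_0=(\tau-\lambda)/(1-\lambda)-\lambda^{-1}\sqrt{r/s}$. Some $I$ with $|I|\le s-1$ and $z_I>0$ satisfies $(\mu^I)^TA\mu^I\ge\kappa_0v$. Moreover, $\E\Phi(I_s)\ge\kappa_0$.
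\end{lemma}

\begin{proof}
Let $t\le s-1$ and condition on $I_t=I$. With probability $d_i\mu_i/v$, the next value of $\mu_j$ is $m_{ij}/\mu_i$. Constraint (C2) for $I\cup\{j\}$ gives $\sum_id_im_{ij}=v\mu_j$, so $\mu_j^{I_t}$ is a martingale. Hence
\[
\E[\Phi(I_{t+1})-\Phi(I_t)\mid I_t=I]=\sum_{i:\mu_i>0}\frac{d_i\mu_i}{v}\sum_j\frac{d_j}{v}\Big(\frac{m_{ij}}{\mu_i}-\mu_j\Big)^2=\Delta(I).
\]
It follows that $\E\Phi(I_t)$ is nondecreasing and that $\E\Delta(I_t)\le1/s$ for some $t\le s-1$. For this $t$, Lemma \ref{lem:key} and Jensen's inequality give $\E[(\mu^{I_t})^TA\mu^{I_t}]\ge\kappa_0v$. This proves the first claim. The second follows because $\mu^TA\mu\le\sum_jd_j\mu_j^2$ for every vector $\mu$.
\end{proof}

\noindent\textbf{Finite precision.}
The program need not be solved exactly. Relax each constraint by $\xi>0$, using $\xi\,\mathrm{Id}$ in the matrix inequalities. If the program is feasible, the relaxed set is bounded and contains a ball of radius $\xi n^{-O(1)}$. The ellipsoid method then finds a point in it, and minimizes a linear function over it to within $\xi$, in time polynomial in $n^s$ and $\log(1/\xi)$ \citep{gls}.

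Mix such a point, with weight $n^{O(s)}\xi$, with the moments $z_I=2^{-|I|}$ of a uniformly random subset. This restores (C1) exactly, because those moments satisfy it with margin $n^{-O(s)}$ once the duplicate rows and trivial inequalities for $j\in I$ are removed. The other constraints are violated by at most $n^{O(s)}\xi$. The process above, with its probabilities renormalized, reaches a set with $z_I<\sqrt\xi$ with probability at most $n^{O(s)}\sqrt\xi$. For all other sets the constraints divided by $z_I$ hold up to $n^{O(s)}\sqrt\xi$. In Lemma \ref{lem:key} the entries of $X$ are bounded by $1/\lambda$. So Lemma \ref{lem:cond} holds with an extra error $n^{O(s)}\xi^{1/4}/(\lambda(1-\lambda))$, and a comparable shrinkage of $\mu^I$ restores the bounds on size and volume. Below we take $\xi$ so small that the total effect is less than $\delta/2$. This does not change the stated running times.

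\begin{lemma}
\label{lem:round}
Let $0<\delta<1/2$ and $k\ge4/\delta^3$. Suppose that $\mu\in[0,1]^V$, $\sum_j\mu_j\le k$ and $v=\sum_jd_j\mu_j>0$, and put $\theta=\mu^TA\mu/v$. One can find in polynomial time a nonempty set $T=\mathrm{Round}(\mu,k)$ with $|T|\le k$ and $\tau(T)\ge\theta-2\delta$.
\end{lemma}

\begin{proof}
If $\theta\le2\delta$, take a single node. Otherwise include each node $j$ independently with probability $(1-\delta)\mu_j$, and replace the result by the empty set if it has more than $k$ nodes. Call the outcome $T$.

Given that two distinct nodes are included, the number of other included nodes has mean at most $(1-\delta)k$ and variance at most $k$. By Chebyshev's inequality it exceeds $k-2$ with probability at most $k/(\delta k-2)^2\le4/(\delta^2k)\le\delta$. Thus $\E W(T)\ge(1-\delta)^3\theta v$ and $\E V(T)\le(1-\delta)v$. Since $\theta\le1$,
\[
\E[W(T)-(\theta-2\delta)V(T)]\ge(1-\delta)v\big(2\delta(1-\theta)+\delta^2\theta\big)>0.
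\]
Conditional versions of this expectation involve only distributions of sums of independent Bernoulli variables, which can be computed in polynomial time. The method of conditional expectations therefore finds an outcome with a positive value, and this outcome is the required set.
\end{proof}

The last lemma turns weighted examples into simple networks.

\begin{lemma}
\label{lem:blow}
There is an absolute constant $C_0$ with the following property. Let $B$ be a symmetric stochastic matrix on a finite set $\mathcal X$, and let $N\ge2$ be an integer such that $NB$ has integer entries. Put $w=2N^2+1$. There is a regular network on $\mathcal X\times\mathbb Z_w$ for which the following holds. If the principal submatrix $B_J$ has all row sums equal to $\theta>0$, and $B_J/\theta$ has at most one eigenvalue above $\lambda$, where $C_0\sqrt{(\log N)/N}\le\lambda\le1$, then $J\times\mathbb Z_w$ is a $(\theta,\lambda,1)$-community.
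\end{lemma}

\begin{proof}
Divide the $N^2$ pairs $\{x,-x\}$ of nonzero elements of $\mathbb Z_w$ at random into $N$ classes of $N$ pairs. A nontrivial character sums to $-1$ over the nonzero elements. We apply the inequality of \citet{hoeffding} for sampling without replacement, and a union bound. For some division, every nontrivial character then has a sum of absolute value at most $C_0\sqrt{N\log N}$ over every class.

Join $(i,x)$ to $(j,x')$ if $x-x'$ belongs to one of the first $NB_{ij}$ classes. The graph is simple, and $(i,x)$ has $2N^2B_{ij}$ neighbors in $\{j\}\times\mathbb Z_w$. So $J\times\mathbb Z_w$ has tightness $\theta$, and all its internal degrees equal $2N^2\theta$. The Fourier transform on $\mathbb Z_w$ splits its normalized adjacency matrix into $B_J/\theta$ and $w-1$ matrices whose absolute row sums are at most $C_0\sqrt{(\log N)/N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
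The algorithm solves polynomially many programs of size $n^{O(s)}$ and examines $n^{O(s)}$ sets, which gives the running time.

Let $S$ be a $(\tau,\lambda,r)$-community and put $\kappa=\kappa(\tau,\lambda)$. If $\kappa=0$, a single node satisfies (\ref{eq:main}). If $|S|\le4/\delta^3$, then $S$ is on the list, and $\tau(S)\ge\tau\ge\kappa$. If $\tau(S)=1$, then $S$ contains a connected component of tightness $1$. We may therefore assume that $|S|>4/\delta^3$ and $\lambda<\tau\le\tau(S)\le1-n^{-2}$.

Let $\tau'$ be the largest element of $\mathcal G$ that is at most $\tau$. Let $\lambda'$ be the smallest positive element of $\mathcal G$ that is at least $\lambda$. Then $\lambda'\ge\delta$, and
\[
\frac{1-\tau'}{1-\lambda'}\le\frac{1-\tau}{(1-\delta)^2(1-\lambda)}\le1-\kappa+3\delta.
\]
The set $S$ is also a $(\tau',\lambda',r)$-community, so $\mathcal P(|S|,V(S),\tau',\lambda')$ is feasible by Proposition \ref{prop:feas}. Our choice of $s$ gives $\sqrt{r/s}/\lambda'\le\delta$. Apply Lemma \ref{lem:cond} to the point found by the algorithm, allowing $\delta$ for finite precision. Some $I$ has $(\mu^I)^TA\mu^I\ge(\kappa-5\delta)V(S)$. By (C2) and Lemma \ref{lem:round}, the set $T=\mathrm{Round}(\mu^I,|S|)$ has $|T|\le|S|$ and $\tau(T)\ge\kappa-7\delta$. This proves (\ref{eq:main}).

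For (\ref{eq:oracle}), take $\tau=\tau(S)$ and $\lambda=\lambda_{r+1}(S)$, and use $\kappa\ge\tau-\lambda$ and $\eta|T|\le\eta|S|$. If $V(S)=0$, compare with a single node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seed}]
(1) We may assume that $\kappa>\epsilon$ and that a community of volume $v$ exists. Put $\delta=\epsilon/3$ and $\lambda'=\max(\lambda,\delta)$. Then $\lambda'<\tau$. Also $\kappa(\tau,\lambda')\ge\kappa-\delta$, because $\kappa(\tau,\delta)\ge\tau-\delta\ge\kappa-\delta$. Let $\mathcal K$ be the feasible set of $\mathcal P(n,v,\tau,\lambda')$.

Given a point of $\mathcal K$, define $P_{\mathbf i}=\mu^{\{i_1,\dots,i_s\}}$ when $z_{\{i_1,\dots,i_s\}}>0$, and $P_{\mathbf i}=0$ otherwise. This is a rule by (C2). By (\ref{eq:acc}), (\ref{eq:path}) and Lemma \ref{lem:cond},
\[
\acc(P,z)=\E\Phi(I_s)\ge\kappa-2\delta.
\]
The function $\acc$ is bilinear, and both $\mathcal K$ and the set of rules are compact and convex. By the minimax theorem, a single rule satisfies $\acc(P,z)\ge\kappa-2\delta$ on all of $\mathcal K$. Proposition \ref{prop:feas} shows that this rule has that accuracy on every $(\tau,\lambda,r)$-community of volume $v$.

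To compute a rule, apply the same argument to the relaxed feasible set, at a cost of $\delta/2$. The function $P\mapsto\min_z\acc(P,z)$ is concave and has $n^{s+1}$ variables. Minimizing a linear function over the relaxed set gives its value and a supergradient to any desired precision. The ellipsoid method therefore maximizes it to within $\delta/2$ in time $n^{O(s)}$.

(2) Choose a rational $\rho\in(0,1)$ with $\kappa<\rho<\kappa+\epsilon/2$. Then $\lambda+(1-\lambda)\rho>\tau$. So there is a rational $\lambda'\in(0,\lambda]$ with $\theta:=\lambda'+(1-\lambda')\rho\ge\tau$. Take a finite alphabet $\Sigma$ and a subset $\Sigma_0$ of relative size $\rho$.

Let $B_0$ be the following transition matrix on $\Sigma$. With probability $\lambda'$, redraw the letter uniformly within its own class, $\Sigma_0$ or $\Sigma\setminus\Sigma_0$. Otherwise redraw it uniformly from $\Sigma$. This matrix is symmetric, and its only nonzero eigenvalues are $1$ and $\lambda'$, both simple.

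Let $B=B_0^{\otimes m}$ on $\Sigma^m$, and let $J_c=\{x:x_c\in\Sigma_0\}$ for $1\le c\le m$. The matrix $B_{J_c}$ has row sums $\theta$. Moreover $B_{J_c}/\theta$ is the tensor product of the uniform transition matrix on $\Sigma_0$ with $B_0^{\otimes(m-1)}$, so it has only one eigenvalue above $\lambda'$. Lemma \ref{lem:blow}, with $N$ large, gives a regular network in which every $S_c=J_c\times\mathbb Z_w$ is a $(\tau,\lambda,1)$-community. Each contains a fraction $\rho$ of the nodes, so they have a common volume $v$.

Let $i_1,\dots,i_s,j$ be independent uniform nodes, and let $Y$ be the fraction of the sets $S_c$ that contain all of them. Then $Y$ is an average of $m$ independent Bernoulli variables with mean $\rho^{s+1}$. Every rule has $\E P_{\mathbf i}(j)\le\rho$. Its accuracy, averaged over $c$, is
\[
\rho^{-s-1}\E[P_{\mathbf i}(j)Y]\le\E P_{\mathbf i}(j)+\rho^{-s-1}\E|Y-\rho^{s+1}|\le\rho+\rho^{-s-1}m^{-1/2}.
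\]
This is less than $\kappa+\epsilon$ when $m$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
(1) For each $v\le n^2$, compute the rule of Theorem \ref{thm:seed}(1) with $\epsilon=\kappa/2$. For each $\mathbf i\in V^s$, put $U=\{j:P_{\mathbf i}(j)\ge\kappa/4\}$ on the list. Then $V(U)\le4v/\kappa$. If $S$ is a community of volume $v$, some $\mathbf i$ has $\sum_{j\in S}d_jP_{\mathbf i}(j)\ge\kappa v/2$. The corresponding set satisfies $V(U\cap S)\ge\kappa v/4$.

(2) Let $\F$ be the field with $q$ elements. Choose an integer $\ell$, then an integer $t$, and then a finite extension $\K$ of $\F$ with $L$ elements, such that
\begin{equation}
\label{eq:choice}
q^{-\ell}\le\frac{\epsilon^2}{4},\qquad\Big(q^{\ell-t}+\frac tL\Big)^{1/t}\le\frac1q+\epsilon,\qquad\frac{2q^\ell}{L}\le\frac\epsilon4.
\end{equation}
These choices are fixed, and an integer $m$ tends to infinity. Let $\Omega$ be the set of arrays $\omega=(a_u,b_u)_{u\in\F^\ell}$ with $a_u,b_u\in\K^m$. For $c\in\K^{m\times m}$ define
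\[
F_c(\omega)=\sum_{u\in\F^\ell}\Tr(a_u^Tc\,b_u)\,u\in\F^\ell,
\]
where $\Tr$ is the trace from $\K$ to $\F$. This is the encoding by rank one matrices used by \citet{golowich}. We give a direct proof of the properties that we need.

\emph{Step 1: the network.} For nonzero $y\in\F^\ell$, define a random move on $\Omega$. For each coset $\Gamma$ of $\F y$, collect the vectors indexed by $\Gamma$ into $m\times q$ matrices $a_\Gamma$ and $b_\Gamma$. If $\Gamma=\F y$, redraw them uniformly. Otherwise replace them by $a_\Gamma g$ and $b_\Gamma(g^{-1})^T$, where $g$ is uniform in $GL_q(\K)$. Different cosets are treated independently.

This move applies a uniform element of a group of permutations of $\Omega$, so its transition matrix $\Lambda_y$ is symmetric. For $\Gamma\ne\F y$ it preserves $\sum_{u\in\Gamma}a_u^Tc\,b_u=\tr(a_\Gamma^Tc\,b_\Gamma)$. Hence it changes $F_c(\omega)$ only by a multiple of $y$. Let $\Lambda$ be the average of $\Lambda_y$ over $y\ne0$.

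Define a symmetric transition matrix $B$ on $\Omega\times\F^\ell$ as follows. Choose $y\ne0$ uniformly, move $\omega$ by $\Lambda_y$, and add an independent uniform multiple of $y$ to the second coordinate. Let $J_c=\{(\omega,F_c(\omega)):\omega\in\Omega\}$. Exactly one of the $q$ multiples keeps the chain in $J_c$, so $B_{J_c}=\Lambda/q$. The entries of $B$ have a common denominator $N=2^{\Theta(m)}$. Lemma \ref{lem:blow} gives a regular network with $n=2^{\Theta(m)}$ nodes. Put $S_c=J_c\times\mathbb Z_w$.

\emph{Step 2: the spectrum.} Let $\chi$ be a nontrivial additive character of $\K$. The characters of $\Omega$ are the functions $\chi(\sum_u\alpha_u^Ta_u+\sum_u\gamma_u^Tb_u)$, indexed by $(\alpha,\gamma)\in\Omega$. If $\alpha$ or $\gamma$ is nonzero somewhere on $\F y$, then $\Lambda_y$ maps this character to zero. Otherwise it maps it to the average of the characters obtained by replacing each $(\alpha_\Gamma,\gamma_\Gamma)$ with $(\alpha_\Gamma g^T,\gamma_\Gamma g^{-1})$.

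On the nonconstant characters, $\Lambda$ therefore acts as a Markov chain with killing. The $t$th power of its spectral radius is at most the largest probability of surviving $t$ steps.

Suppose that $\alpha_{u_0}\ne0$ initially. The case $\gamma_{u_0}\ne0$ is identical. The directions $y_1,\dots,y_t$ fail to span $\F^\ell$ with probability at most $q^{\ell-t}$, by a union bound over hyperplanes. Condition on directions that span. Choose $u_j\in u_{j-1}+\F y_j$ for $1\le j\le t$ so that $u_t=0$.

Suppose that $\alpha_{u_{j-1}}\ne0$ before step $j$ and that the chain survives this step. The new $\alpha_{u_j}$ is a nonzero matrix $\alpha_\Gamma$ applied to a uniform nonzero vector of $\K^q$. It vanishes with probability at most $1/L$. If this never happens, the chain is killed by step $t$, because $u_{t-1}\in\F y_t$. The survival probability is thus at most $q^{\ell-t}+t/L$. By (\ref{eq:choice}) and Lemma \ref{lem:blow}, every $S_c$ is a $(1/q,1/q+\epsilon,1)$-community when $m$ is large.

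\emph{Step 3: a set overlaps few communities.} Let $k=w|\Omega|$ be the common size of the sets $S_c$, and let $|U|\le k/\epsilon$. Write $f(\omega,x)$ for the fraction of $\{(\omega,x)\}\times\mathbb Z_w$ that lies in $U$. For uniform $\omega$ we have $\E\sum_xf(\omega,x)\le1/\epsilon$, and
\[
Y_c:=|U\cap S_c|/k=\E f(\omega,F_c(\omega)).
\]
Put $h=\lfloor m^2/\ell\rfloor$. Let $c,\omega_1,\dots,\omega_h$ be independent and uniform, so that $\E Y_c^h=\E\prod_{j=1}^hf(\omega_j,F_c(\omega_j))$.

Condition on $\omega_i$ and $F_c(\omega_i)$ for all $i<j$. Then $c$ is uniform on a coset of an $\F$-subspace $\mathcal N$ with $|\mathcal N|\ge L^{m^2}q^{-\ell(h-1)}\ge L$. Fix a nonzero $x\in\F^\ell$ and a nontrivial additive character $\chi_0$ of $\F$. The probability over $\omega_j$ that $x^TF_{c'}(\omega_j)=0$ for all $c'\in\mathcal N$ equals
\[
\frac1{|\mathcal N|}\sum_{c'\in\mathcal N}\E\chi_0\big(x^TF_{c'}(\omega_j)\big)
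=\frac1{|\mathcal N|}\sum_{c'\in\mathcal N}\prod_{u}\mathbb P\big((x^Tu)\,c'b_u=0\big)\le\frac1{|\mathcal N|}+\frac1L\le\frac2L.
\]
Take a union bound over $x$. Except with probability $2q^\ell/L$, the linear map $c'\mapsto F_{c'}(\omega_j)$ sends $\mathcal N$ onto $\F^\ell$. In that case $F_c(\omega_j)$ is conditionally uniform. By (\ref{eq:choice}), the $j$th factor has conditional expectation at most $q^{-\ell}/\epsilon+2q^\ell/L\le\epsilon/2$.

Hence $\E Y_c^h\le(\epsilon/2)^h$, and Markov's inequality gives $\mathbb P(Y_c\ge\epsilon)\le2^{-h}$. The network is regular, so volumes are proportional to sizes. A list as in the theorem must therefore have at least $2^h$ members. Since $\log n=\Theta(m)$, we have $2^h\ge n^{c_0\log n}$ for some $c_0>0$.
\end{proof}

\end{document}
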